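# Three Hidden States Dissolve the Functional Clusters of Neural ODEs

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustering the trajectories of differential equations presumes that each family of equations occupies its own closed region of function space. We ask when this holds for the shallow ReLU neural ODEs used to benchmark sampling-based neural operators (SNOs). The answer depends on the number of unobserved state variables. At a fixed width and with free weights, the scalar trajectories become dense for point sampling with **one** hidden state, dense in $L^p$ with **two**, and dense uniformly and in $H^1$ with **three**. Below each threshold they are nowhere dense, whatever the width. The uniform threshold is three for every number of observed coordinates. For one observed coordinate it is attained with five neurons, only one of which ever switches.

The main step is an obstruction of Poincaré–Bendixson type that holds in every dimension, including for chaotic flows. As an application, we show that with one or two hidden states, images of the trajectories delimit a class that no finite set of point samples can delimit.

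## 1. Introduction

Functional data are often generated by differential equations, and one would like to group the observed curves by the kind of equation behind them. Li et al. [1] approach this task with SNOs. Their theory treats a cluster as a closed subset of a reproducing kernel Hilbert space (RKHS). Their harder benchmark draws curves from shallow neural ODEs, keeps the first state coordinate, and renders it as an image. This combination raises a question: *which closed set does such a family of equations generate?* If the family is dense, the only closed cluster containing it is the whole space.

In this paper we determine how many state variables make this happen. For uniform approximation one might expect the answer to be three in total. That is where piecewise-affine systems become chaotic [2] and can simulate Turing machines [3], and there is a smooth third-order equation with uniformly dense solutions [4]. We prove that a ReLU field of bounded size needs four. More generally, it needs $m+3$ when $m$ coordinates are observed. Weaker ways of comparing scalar curves give smaller thresholds, which we also determine.

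### 1.1 Problem Formulation

Fix $m\ge1$ observed states, $h\ge0$ hidden states and a width $W\ge1$, and put $d=m+h$. Consider

$$\dot x=A\,\mathrm{ReLU}(Bx+c),\qquad A\in\mathbb R^{d\times W},\quad B\in\mathbb R^{W\times d},\quad c\in\mathbb R^W. \tag{1}$$

This is the autonomous first-order family of the ODE-4 benchmark in [1], with activation order one. Let $\pi:\mathbb R^d\to\mathbb R^m$ keep the first $m$ coordinates. The *trajectory class* is

$$\mathcal T^m_{h,W}=\{\pi\circ x:\ x:[0,1]\to\mathbb R^d\text{ solves (1) for some }A,B,c\}.$$

Weights and initial values are unrestricted. We write $\mathcal T_{h,W}$ when $m=1$. Our problem is to decide when the closure of this class is the whole space and when it has empty interior.

### 1.2 Outline

Section 2 describes the classes and two ways of measuring their members. Section 3 states the main results, and Section 4 applies them to clustering. Section 5 discusses earlier work. Appendix A contains all proofs.

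## 2. Trajectory Classes in Function Spaces

Throughout, $v_+=\mathrm{ReLU}(v)$, intervals have positive length, and "monotone" is meant in the weak sense.

### 2.1 Structure of the Trajectory Classes

**Proposition 1 (Elementary Operations).** *The classes $\mathcal T^m_{h,W}$ increase with $h$ and $W$. If $u\in\mathcal T_{h,W}$, then:*

1. *$\alpha u+\beta\in\mathcal T_{h,W}$ for all $\alpha,\beta\in\mathbb R$;*
2. *every primitive of $u$ lies in $\mathcal T_{h+1,W+2}$;*
3. *$u\in\mathcal T_{W-1,W}$.*

### 2.2 Sampling and Rendering

Following [1], an *SNO cluster* is a set

$$\{f\in C[0,1]:\ \Phi(f(t_1),\dots,f(t_k))\ge\gamma\},$$

where $\Phi$ is a ReLU network, the $t_i$ are fixed times, and $\gamma\in\mathbb R$. Such a set is closed for pointwise convergence.

The *rendering* $R_n(f)$ is the set of closed squares of the grid $\frac1n\mathbb Z^2$ that meet the graph of $f$. The *rendered hull* of a class $\mathcal T$ is

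$$\mathcal R_n(\mathcal T)=\{f\in C[0,1]:\ R_n(f)=R_n(u)\text{ for some }u\in\mathcal T\}.$$

It is the smallest cluster that contains $\mathcal T$ and is decided by the image alone.

The *upper Kuratowski limit* of sets $C_n\subseteq C[0,1]$ consists of the uniform limits of sequences $f_j\in C_{n_j}$ with $n_j\to\infty$.

## 3. Hidden-State Thresholds

**Theorem 1 (Hidden-State Thresholds).** *Let $m\ge1$ and $1\le p<\infty$. In each row below, the class is nowhere dense for every $W$ if $h<h_*$. It is dense if $h\ge h_*$ and $W\ge W_*$.*

| | Class | Space | $h_*$ | $W_*$ |
|---|---|---|---|---|
| (i) | $\mathcal T_{h,W}$ | $C[0,1]$, pointwise convergence | 1 | 9 |
| (ii) | $\mathcal T_{h,W}$ | $L^p[0,1]$ | 2 | 12 |
| (iii) | $\mathcal T_{h,W}$ | the RKHS $H^1[0,1]$ | 3 | 14 |
| (iv) | $\mathcal T^m_{h,W}$ | $C([0,1],\mathbb R^m)$, uniform norm | 3 | $m+13$ |
| (v) | $\mathcal T_{h,W}$ | $C[0,1]$, uniform norm | 3 | 5 |

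Thus every $h_*$ is exact. The width in (v) is within one of optimal, because Proposition 1(3) shows that $W\le3$ gives a nowhere dense class for every $h$.

The negative statements in (ii)–(v) all come from one structural result.

**Theorem 2 (Rigidity with Two Hidden States).** *Let $f$ be a uniform limit of members of $\mathcal T^m_{2,W}$, and suppose that $f([0,1])$ has an interior point in $\mathbb R^m$. Then its first coordinate $f_1$ is monotone on some interval.*

For $m=1$, the hypothesis on the image only excludes constants. In particular, a Brownian path almost surely has positive distance from every $\mathcal T_{2,W}$. The proof applies to any continuous piecewise-affine field whose pieces are cut out by a bounded number of hyperplanes. It therefore also covers deep ReLU fields of any fixed architecture.

Both theorems are proved in Appendix A.

## 4. An Illustration: Samples Versus Images

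In [1], rendering serves as an implementation of the sampling layer. On trajectory classes, the two measurements have different power.

**Corollary 1 (Samples Versus Images).**

1. *If $h\ge1$ and $W\ge9$, the only SNO cluster containing $\mathcal T_{h,W}$ is $C[0,1]$.*
2. *The upper Kuratowski limit of $\mathcal R_n(\mathcal T_{h,W})$ is the uniform closure of $\mathcal T_{h,W}$. It is nowhere dense if $h\le2$, and it is $C[0,1]$ if $h\ge3$ and $W\ge5$.*

Suppose that $h\in\{1,2\}$ and $W\ge9$. An SNO that accepts the whole class must then accept everything, wherever its samples are placed. The rendered hulls also accept the whole class, yet they reject each function in an open dense set at all sufficiently high resolutions.

With a third hidden state, images fail too. The closure of the autonomous first-order family then contains every forced and every second-order trajectory. The ODE-4 benchmark draws bounded weights, so this does not conflict with its experiments. It shows that in dimension four or more, the form of the equations alone cannot separate its classes.

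The benchmark also uses the activations $\sigma_r(v)=(v/r)_+^r$. The $(r-1)$-th difference quotients of $\sigma_r$ use $r$ translates and converge uniformly to a positive multiple of ReLU. By Grönwall's inequality, all our density statements hold for $\sigma_r$ with $rW_*$ neurons.

## 5. Related Work

### 5.1 Universal Differential Equations

Rubel [5] found an algebraic differential equation with dense solutions, but without uniqueness. Boshernitzan [6] gave dense analytic families with finitely many parameters. Our use of chirps and of integration follows his ideas. Bournez and Pouly [7] built a single polynomial system that is universal on the whole line, with an estimated dimension above three hundred.

The closest work is by Couturier and Jacquet [4]. They construct a smooth universal equation of order three from infinitely many patches, and they exclude order two by planarity. Their example shows that topology alone cannot prove Theorem 2. To our knowledge, neither that obstruction nor the resulting exact thresholds were known.

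### 5.2 Fixed-Size Networks and Neural ODEs

Zhang, Lu and Zhao [8] approximate functions by iterating one ReLU block of fixed size. For univariate targets, their state dimension is 10 in $L^p$ and 26 in the uniform norm. Recent work treats fixed recurrent networks [9] and Turing completeness at small width [10]. These results concern maps from inputs to outputs, as do the obstructions for neural ODEs in [11, 12]. We approximate a function of time along one orbit. A gap between $L^p$ and uniform approximation is also known for the minimal width of feedforward networks [13].

### 5.3 Piecewise-Affine Dynamics

Our lower bound extends the planar principle that an orbit cannot resume a cycle it has abandoned [3]. The use of o-minimality for linear flows goes back to work on hybrid systems [14]. Our five-neuron construction uses Shilnikov's saddle-focus mechanism [15], whose piecewise-linear form appears in [2]. We prove the version we need.

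## 6. Conclusion

A fixed-size ReLU neural ODE stops defining a proper closed cluster at one, two or three hidden states, according to whether curves are compared by samples, in the mean, or uniformly. We have not decided whether four neurons suffice in Theorem 1(v), or whether Theorem 2 holds for $\sigma_r$ with $r\ge2$. Our approximations use unbounded weights, and we make no claim about finding them by training.

## Appendix A. Proofs

### A.1 Proofs of Auxiliary Results

**Proof of Proposition 1.** Padding with zeros gives monotonicity in $h$ and $W$. The form (1) is preserved by affine changes of coordinates, and constants are trajectories. This gives part 1. For part 2, add a state $U$ with $\dot U=u_+-(-u)_+$.

For part 3, restrict (1) to the invariant affine space $x(0)+\operatorname{range}A$, whose dimension is at most $W$. On this space, $x_1$ is either constant or can be used as the first coordinate. ∎

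**Proof of Corollary 1.** Part 1 follows from Theorem 1(i), since SNO clusters are pointwise closed.

If $R_n(u)=R_n(f)$, every point of the graph of $u$ shares a square with a point of the graph of $f$. Hence $\|u-f\|_\infty\le 1/n+\omega_f(1/n)$, where $\omega_f$ is the modulus of continuity. Uniformly convergent sequences are equicontinuous, so the upper limit lies in the closure of the class. The reverse inclusion holds because each hull contains the class. Now apply Theorem 1(v). ∎

Two of our constructions use discontinuous fields

$$X=X_0+\sum_{j=1}^k\mathbf 1_{\{\ell_j>0\}}X_j,$$

where the $X_j$ are affine fields on $\mathbb R^d$ and the $\ell_j$ are nonconstant affine functions. A *crossing solution* is a continuous, piecewise $C^1$ solution on $[0,1]$ with the following properties. It starts off the hyperplanes $\{\ell_j=0\}$ and meets them finitely often, one at a time. At each meeting, the two one-sided normal components of $X$ are nonzero and have the same sign.

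**Lemma 1 (Switching).** *Every crossing solution is a uniform limit of solutions of (1) with $W=(d+1)(k+1)$.*

*Proof.* Fix an open ball containing the curve. On this ball, $X_0$ is realized by the $d+1$ neurons $1$ and $(x_i+R)_+$, for large $R$.

Write $X_j=\sum_i g_{ji}e_{ji}$ in a basis whose vectors $e_{j2},\dots,e_{jd}$ are tangent to $\{\ell_j=0\}$. Replace $\mathbf 1_{\{\ell_j>0\}}g_{ji}$ by

$$(N\ell_j+g_{ji})_+-(N\ell_j)_+ .$$

This costs $d+1$ neurons for each $j$. The replacement lies between $0$ and $g_{ji}$, and it is exact when $N|\ell_j|>|g_{ji}|$.

On the ball, the new fields are therefore uniformly bounded and agree with $X$ outside layers of width $O(1/N)$. Near a crossing, their normal component lies between those of the two adjacent affine fields. So the layer is crossed in time $O(1/N)$, with displacement $O(1/N)$. Induction over the crossings gives uniform convergence as $N\to\infty$. ∎

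### A.2 Proof of Theorem 2

Here $d=m+2$. Let $V$ be the field in (1), and let $\varphi_t$ be its flow. The idea is that an $m$-parameter family of loops, each with little observed motion, forms a hypersurface that other orbits cannot cross.

"Definable" refers to the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$ [16]. Its sets are those described by first-order formulas in polynomials, $\exp$, and analytic functions restricted to compact boxes. We use the following standard facts [17].

* **Cell decomposition.** Given finitely many definable sets and functions, there is a finite cylindrical decomposition into cells, which may be taken $C^1$. Each set is a union of cells, and each function is continuous on each cell of its domain. Placing parameters first makes this uniform in definable families.
* **Definable choice.** Every definable family of nonempty sets has a definable selection.
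* **Dimension.** Definable maps do not raise dimension, fibre and base dimensions add, and $\dim(\overline Y\setminus Y)<\dim Y$ for nonempty definable $Y$.

All coefficients and all numbers $\delta,\eta$ chosen below are treated as parameters. The resulting definable families thus depend only on $m$ and $W$.

#### Step 1 – Cutting Orbits into Definable Passages

The field $V$ has at most $2^W$ affine pieces $Mx+b$. Suppose a piece has nonreal eigenvalues. Choose an eigenvalue $\lambda$ with largest imaginary part and a left eigenvector $w$. Then $\zeta(x)=w^\top(x+b/\lambda)$ satisfies $\dot\zeta=\lambda\zeta$ along this piece, and $\operatorname{Re}\zeta$ is nonconstant.

Form an arrangement from the following sets, omitting any that is not a hyperplane:

* the zero sets of the coordinates of $Bx+c$;
* the sets $\{(Mx+b)_1=0\}$;
* the sets $\{\operatorname{Re}\zeta=0\}$.

In each open chamber, $V$ is affine and $x_1$ is monotone along orbits. An orbit can stay in the chamber for time $t$ only if $t|\operatorname{Im}\lambda'|\le\pi$ for every eigenvalue $\lambda'$ of $M$. The matrix exponential is definable on matrices whose eigenvalues have imaginary parts in $[-\pi,\pi]$. Indeed, in Jordan form it involves only polynomials, $\exp$, and restricted sine and cosine. Hence orbit arcs inside chambers are definable, uniformly in the parameters.

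The normal component of $V$ is affine on each $(m+1)$-dimensional face of the arrangement. Call the parts of a face where it is positive or negative *sections*. Each section is convex and relatively open, and orbits cross it in a single direction. There are at most $n=n(m,W)$ sections. A *passage* is an orbit arc that starts and ends in sections and otherwise lies in one chamber.

The flow is locally Lipschitz. Therefore the initial values whose orbits meet a given definable set of dimension at most $m$ form a null set. If $V$ is tangent to a whole face, an orbit meeting that face either starts in it or meets its boundary. Consequently, almost every orbit meets the arrangement only in sections, and hence only finitely often during $[0,1]$.

#### Step 2 – An Orbit Abandons Few Cycles

Fix $\delta>0$. For a section $S$, let $D_S$ consist of the points $p\in S$ whose orbit returns to $S$ after at most $n$ passages and satisfies $|\pi x-\pi p|<\delta$ up to and including its first return. The first-return map $F:D_S\to S$ is definable and injective. Put

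$$D_S^+=\{p\in D_S:\ (Fp)_1\ge p_1\},\qquad D_S^-=D_S\setminus D_S^+ .$$

The *exit sets* are $X_S^\pm=\{p\in D_S^\pm:\ Fp\notin D_S^\pm\}$. Each is disjoint from its image under $F$.

**Lemma 2 (Few Exits).** *There are an integer $N$ and a definable family $\mathcal Y$ of subsets of $\mathbb R^m$ of dimension less than $m$, both depending only on $(m,W)$, with the following property. For all weights, all $\delta>0$ and almost every initial value, the solution $x$ admits a set $Y\in\mathcal Y$ such that:*

*if the closed ball of radius $4\delta$ about $s_0$ misses $Y$, and $|\pi x-s_0|<\delta$ on an interval $J\subseteq[0,1]$, then $x$ visits the exit sets at most $N$ times during $J$.*

*Proof.* **Construction of $Y$.** If $\pi$ does not map the hyperplane of $S$ onto $\mathbb R^m$, put its image into $Y$. Then $S$ is not visited during $J$. Otherwise, use affine coordinates $(s,y)\in\mathbb R^m\times\mathbb R$ on that hyperplane, with $s=\pi x$.

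Decompose each exit set into cells on which the return time is continuous. Almost every orbit avoids the cells of dimension at most $m$. The other cells are bands

$$E=\{(s,y):\ s\in U,\ a^-(s)<y<a^+(s)\},$$

where $U$ is open and each $a^\pm$ is continuous or identically $\pm\infty$. Their total number is bounded by some $N(m,W)$, and each satisfies $F(E)\cap E=\emptyset$.

Let $\chi(y)=y/(1+|y|)$, with $\chi(\pm\infty)=\pm1$. For $0<\eta<1/2$, define $a_\eta^\pm$ by

$$\chi(a^\pm_\eta)=(1-\eta)\chi(a^\pm)+\eta\chi(a^\mp),$$

and let $\Gamma^\pm\subset E$ be their graphs. The orbit has finitely many points in $S$, and each has at most one preimage under $F$. Choose $\eta$ so small that, in every band, all such points and preimages lie strictly between $\Gamma^-$ and $\Gamma^+$. In particular,

$$x([0,1])\cap\big(\Gamma^\pm\cup F(\Gamma^\pm)\big)=\emptyset. \tag{2}$$

For each band, take a cell decomposition compatible with $F(\Gamma^-)$ and $F(\Gamma^+)$. Put $\partial U$ and all non-open cells of the induced decomposition of $\mathbb R^m$ into $Y$. The resulting sets $Y$ have dimension less than $m$ and belong to one definable family.

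Write $\mathbb B_r$ for the closed ball of radius $r$ about $s_0$. Since $\mathbb B_{4\delta}$ misses $Y$ and $\dim F(\Gamma^\pm)\le m$, the part of $F(\Gamma^\pm)$ over $\mathbb B_{4\delta}$ is a finite disjoint union of continuous graphs.

It suffices to show that each band is visited at most once during $J$. Suppose that $p_1=x(t_1)$ and $p_2=x(t_2)$ lie in $E$, with $t_1<t_2$ in $J$. Then $\mathbb B_{4\delta}\subset U$.

**A wall of loops.** The part of $E$ over $\mathbb B_{3\delta}$ is connected. Its image under $F$ lies over $\mathbb B_{4\delta}$ and misses $E$. This image therefore lies entirely in $\{y\ge a^+\}$ or entirely in $\{y\le a^-\}$. By symmetry, assume the former.

Put $\gamma(s)=(s,a^-_\eta(s))$ for $s\in\mathbb B_{3\delta}$. By connectedness, $F\gamma$ takes its values in a single graph $\{y=g(s)\}\subseteq F(\Gamma^-)$ over $\mathbb B_{4\delta}$. That graph misses $E$, so $g\ge a^+$ throughout.

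Let $\Lambda(s,\cdot)$ be the loop that follows the flow from $\gamma(s)$ to $F\gamma(s)$ and returns along a straight segment. The segment lies in $S$ by convexity. This defines a continuous map

$$\Lambda:\mathbb B_{3\delta}\times\mathbb S^1\to\mathbb R^{m+2},\qquad |\pi\Lambda(s,\cdot)-s|<\delta .$$

Call the union of the flow arcs the *wall*. It is compact and meets $S$ only in $\Gamma^-\cup F(\Gamma^-)$. The loops with $s\in\partial\mathbb B_{3\delta}$ miss the open convex set $Z=\{|\pi x-s_0|<\delta\}$.

**A closed curve.** Join $p_2$ to $p_1$ by a path $\beta$ in $E\cap Z\cap\{y>a^-_\eta\}$. For small $\varepsilon>0$, let $\alpha$ be the closed curve in $Z$ formed by the orbit on $[t_1+\varepsilon,t_2+\varepsilon]$, followed by $\varphi_\varepsilon\circ\beta$.

The path $\varphi_\varepsilon\circ\beta$ misses the wall by compactness, and it misses $S$ by transversality. The orbit arc also misses the wall. Otherwise, following a common point back to its most recent visit to $S$ would contradict (2). So $\alpha$ can meet $\Lambda$ only at the orbit's crossings of $S$ during $(t_1,t_2]$.

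**Counting intersections.** The intersection number of $\Lambda$ and $\alpha$ is the Brouwer degree at $0$ of

$$(s,\theta,t)\mapsto\Lambda(s,\theta)-\alpha(t)\qquad\text{on }\mathbb B_{3\delta}\times\mathbb S^1\times\mathbb S^1 .$$

Contracting $\alpha$ inside $Z$ creates no zeros on the boundary and ends with a map independent of $t$. Hence the degree is zero.

On the other hand, all crossings of $S$ are transversal and have the same direction. Up to one common sign, a crossing at $z$ contributes the degree at $z$ of

$$\Psi(s,\theta)=(1-\theta)\gamma(s)+\theta F\gamma(s),\qquad(s,\theta)\in\mathbb B_{3\delta}\times[0,1].$$

Write $F\gamma(s)=(\phi(s),g(\phi(s)))$ and deform $\phi$ linearly to the identity. Throughout the deformation, the boundary values of $\Psi$ lie in $\Gamma^-\cup F(\Gamma^-)$ or outside $Z$. They avoid $z$ by (2). The final map is

$$(s,\theta)\mapsto\big(s,\ (1-\theta)a^-_\eta(s)+\theta g(s)\big).$$

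Its degree at $z$ is $1$ if $z$ lies between the two graphs, and $0$ otherwise. The point $p_2$ lies between them. Thus the intersection number is nonzero, a contradiction. ∎

#### Step 3 – Passing to the Limit

**Lemma 3 (Uniform Holes).** *For every open ball $O\subset\mathbb R^m$ there is $\delta>0$ such that each $Y\in\mathcal Y$ misses some closed ball of radius $4\delta$ centred in $O$.*

*Proof.* Otherwise, definable choice gives a definable family $Y_\varepsilon\in\mathcal Y$, $\varepsilon>0$, such that every point of $O$ is within $\varepsilon$ of $Y_\varepsilon$. The set $Q=\{(\varepsilon,s):\varepsilon>0,\ s\in Y_\varepsilon\}$ has dimension at most $m$. But $\overline Q\setminus Q$ contains $\{0\}\times O$, which has dimension $m$. This is impossible. ∎

**Proof of Theorem 2.** Let $\pi x^j\to f$ uniformly, and suppose that $f_1$ is monotone on no interval. Choose an open ball $O\subset f([0,1])$ and take $\delta$ from Lemma 3. Recall that $\mathcal Y$ does not depend on $\delta$. Perturb the initial values, keeping the convergence, so that Step 1 and Lemma 2 apply to every $x^j$.

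Choose $L\in(0,1]$ such that $f$ varies by less than $\delta/4$ on intervals of length $L$. For each $j$, Lemma 3 gives a centre $s_j=f(t_j)$ suitable for Lemma 2. For large $j$, we have $|\pi x^j-s_j|<\delta/2$ on an interval of length $L$ containing $t_j$. By Lemma 2, an open subinterval of length $L/(N+1)$ contains no visit to an exit set. Along a subsequence, all these subintervals contain one fixed interval $I$.

The crossing times of $x^j$ partition $I$, and the mesh of this partition tends to zero. Otherwise, infinitely many $x^j$ would each stay in one chamber during a common subinterval, and $f_1$ would be monotone there.

Among the first $n+1$ crossings in $I$, some section $S$ occurs twice. The first of these visits, $p$, belongs to $D_S$. There are no exits during $I$, so the successive returns $p,Fp,F^2p,\dots$ during $I$ all lie in $D_S^+$ or all lie in $D_S^-$. Their first coordinates thus form a monotone sequence.

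Consecutive returns are at most $n$ passages apart, so the return times become dense in $I$ as $j\to\infty$. Pass to a subsequence with a common direction of monotonicity. Then $f_1$ is monotone on $I$, a contradiction. ∎

### A.3 Proof of Theorem 1

#### Step 1 – Nowhere Density Below the Thresholds

For (i), solutions of scalar autonomous Lipschitz equations are monotone. The monotone functions form a pointwise closed set with empty interior.

For (ii), let $g$ be an $L^p$ limit of members of $\mathcal T_{1,W}$. By Proposition 1(2) and Theorem 2, its primitive is monotone on some interval. So $g\ge0$ or $g\le0$ almost everywhere on some rational interval. Each such condition defines a closed nowhere dense set, and Baire's theorem finishes the proof. Part (iii) follows in the same way, with $g$ the derivative of an $H^1$ limit of members of $\mathcal T_{2,W}$.

For (iv) and (v), any continuous curve can be slightly modified so that it maps a small Cantor set onto a small ball. Now add to its first coordinate a small function vanishing on that Cantor set. By Baire's theorem, a generic such function makes the coordinate monotone on no interval. Theorem 2 places the resulting curve outside the closure of $\mathcal T^m_{2,W}$.

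#### Step 2 – One Hidden State Matches All Samples

Fix distinct times $t_1,\dots,t_k\in[0,1]$ and target values $v_1,\dots,v_k$. For $q>1$, put $\Omega=(q+1)/(q-1)$ and consider

$$\dot u=\Omega\operatorname{sgn}y,\qquad \dot y=\operatorname{sgn}y-\Omega\operatorname{sgn}u .$$

Away from the origin, both axes are crossed transversally, and $\rho=|u|+|y|$ satisfies $\dot\rho=1$.

On the forward orbit of $(1,0)$, the coordinate $u$ is piecewise linear in $\rho$, with corners $u=(-1)^iq^i$ at $\rho=q^i$. At $\rho=q^{i+\theta}$, where $0\le\theta\le1$,

$$\frac u\rho=(-1)^iq^{-\theta}\Big(1-(q+1)\frac{q^\theta-1}{q-1}\Big).$$

Let $\operatorname{tri}$ interpolate the values $(-1)^i$ linearly between the integers, and put $\nu=1/\log q$. Then $u/\rho=\operatorname{tri}(\nu\log\rho)+o(1)$ uniformly as $\nu\to\infty$.

Start the clock at $\rho=R>1+\max_j|v_j|$. For each nonzero integer vector $(n_j)$, the equation $\prod_j(R+t_j)^{n_j}=1$ has finitely many solutions. We may therefore choose $R$ so that the numbers $\log(R+t_j)$ are rationally independent.

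By Kronecker's theorem, the vectors $(\nu\log(R+t_j))_j$ with $\nu\ge\nu_0$ are dense modulo $2$, for every $\nu_0$. Hence $(u(t_j))_j$ comes arbitrarily close to $(v_j)_j$. A small change of $\nu$ puts the starting point off the axes. Lemma 1 now proves (i), with width $3\cdot3=9$.

#### Step 3 – Two Hidden States Match All Step Functions

By Proposition 1(1), it suffices to approximate a step function with values $v_1,\dots,v_n\in[-2,-1]$ on $n$ equal intervals. Let $\kappa=2e^2$ and $\omega>2\pi$, and define

$$P(v)=\kappa e^{v}\sin(\omega|v|).$$

The image under $P$ of any closed subinterval of $[-2,-1]$ of length $2\pi/\omega$ contains $[-2,-1]$. Choosing preimages backwards gives $v'_k\in[-2,-1]$ with

$$|v_k'-v_k|\le2\pi/\omega,\qquad v'_{k+1}=P(v'_k).$$

Fix $b\ge1$ and let $K$ be large. On $\mathbb R^3$, define

$$(\dot u,\dot y,\dot z)=\mathbf 1_{\{u>0\}}K^2(b+1-y,\ u,\ 0)+\begin{cases}(\kappa Kz,\ -2bn,\ -Kz),&y>1,\\ K(1,\ -y-\omega z,\ \omega y-z),&y<1.\end{cases}$$

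Start at $(v_1',2b+2,0)$. The orbit keeps $u=v_1'$ for time $(2b+1)/(2bn)$ and reaches $(v_1',1,0)$.

Suppose inductively that it reaches $(v_k'+o(1),1,z_0)$ with $z_0=o(1)$ and $k<n$, where $o(1)$ refers to $K\to\infty$. Three phases follow.

*Twist ($u<0$, $y<1$).* In the time $\tau=Kt$, the variable $\zeta=y+iz$ satisfies $\zeta'=(-1+i\omega)\zeta$. Thus $y\le e^{-\tau}(1+\omega|z_0|\tau)<1$ for $\tau>0$. The orbit reaches $u=0$ at $\tau=|v_k'|+o(1)$. At that moment, $|y|<1/2$ and $\kappa z=v'_{k+1}+o(1)$.

*Return ($u>0$).* In the time $K^2t$, the field is a rotation about the line $\{u=0,\ y=b+1\}$, up to an error $O(1/K)$. The orbit makes a half-turn from $(0,y,z)$ to $(0,2b+2-y,z)+o(1)$. It crosses $y=1$ with $u$ bounded away from zero, so $\dot y=K^2u+O(K)>0$ on both sides.

*Hold ($u<0$, $y>1$).* Measured from the start of this phase, $u=(v'_{k+1}+o(1))(1-e^{-Kt})$, and $z$ decays at rate $K$. The phase lasts between $1/n$ and $(1+1/b)/n$. It ends at $(v'_{k+1}+o(1),1,o(1))$, which completes the induction.

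At the three changes of phase, the pairs of one-sided normal velocities are

$$\big(-2bn,\ -K(1+\omega z)\big),\qquad\big(K,\ K+K^2(b+1-y)\big),\qquad\big(\kappa Kz+K^2(b+1-y),\ \kappa Kz\big).$$

These pairs are negative, positive and negative, respectively. So the orbit is a crossing solution.

As $K\to\infty$, the coordinate $u$ converges boundedly almost everywhere to a step function. Its values are the $v'_k$, and its step lengths lie in $[1/n,(1+1/b)/n]$. Restrict to $[0,1]$ and let $b,\omega\to\infty$. Lemma 1 proves (ii), with width $4\cdot3=12$.

#### Step 4 – Three Hidden States Match All Curves

Part (iii) follows from (ii) with $p=2$ and Proposition 1(2).

For (iv), let $f\in C^1([0,1],\mathbb R^m)$. Choose a simplex with vertices $a_0,\dots,a_m$ containing $f'([0,1])$. Choose vectors $b_i$ such that

$$G(v)=a_0+\sum_{i=0}^{m-1}b_i(v-i)_+$$

satisfies $G(i)=a_i$ for $0\le i\le m$.

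Divide $[0,1]$ into $n$ equal intervals. Subdivide each in proportion to the barycentric coordinates of the mean of $f'$ on it, and let $v=i$ on the $i$-th part. Then $f(0)+\int_0^tG(v)$ agrees with $f$ at the grid points and is within $O(1/n)$ of it everywhere.

Since $G$ is Lipschitz, we may replace $v$ by an $L^1$-close member $u$ of $\mathcal T_{2,12}$. Add $m$ observed states with $\dot U=G(u)$, and hide the three states that generate $u$. This uses $m+1$ more neurons and proves (iv).

#### Step 5 – Five Neurons Suffice

Let $\mu=-\frac12+i$, $\zeta=y+iz$ and $\ell=\xi+y-1$. Consider the system

$$\dot\xi=\xi-(K^2+2aK)\ell_+,\qquad\dot\zeta=\mu\zeta+K^2\ell_+ . \tag{3}$$

**Lemma 4 (A Homoclinic Orbit).** *For some $K$ and $a$, the orbit leaving the origin along the positive $\xi$-axis crosses $\{\ell=0\}$ exactly twice, transversally, and then tends to the origin inside $\{\xi=0\}$.*

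*Proof.* The orbit enters $\{\ell>0\}$ at $(\xi,\zeta)=(1,0)$. In that region, with $w=K\ell$ and time $Kt$,

$$w'=1-\tfrac32y-z-2aw+\frac wK,\qquad y'=w-\frac{y/2+z}K,\qquad z'=\frac{y-z/2}K .$$

At $1/K=0$, we get $z=0$ and $w''+2aw'+\frac32w=0$, with $w(0)=0$ and $w'(0)=1$. For $a\in[0,1]$, the first return to $w=0$ has slope $-r(a)$, where

$$r(a)=\exp\big(-a\pi/\sqrt{3/2-a^2}\big).$$

At this return, $\xi=1-y=(1-2r(a))/3$. This is negative for $a=0$ and positive for $a=1$.

The return is transversal, so it depends continuously on $(a,1/K)$. For large $K$, some $a\in(0,1)$ therefore gives a return point with $\xi=0$, $y=1$ and $|z|<1/2$. From there, the linear flow satisfies $y\le e^{-t/2}(1+t/2)<1$ for $t>0$. So the orbit stays in $\{\ell<0\}$ and tends to the origin. ∎

Fix these parameters, and let $\varphi$ be the flow of (3). Choose $\theta>0$ such that $\varphi_\theta(\frac12,0)=(0,\zeta_*)$ lies after the second crossing and $0<|\zeta_*|<\frac14$. Let $\Delta>0$ be the integral of $\ell_+$ along the homoclinic orbit.

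**Lemma 5 (Prescribed Bursts).** *Let $\tau_1,\dots,\tau_n\in[1,\frac32]$. For large $L$, some orbit of (3) consists of $n$ bursts of duration $\theta$. The $k$-th burst is followed by a period of length $L\tau_k+O(1)$ during which $\ell_+=0$. Each burst has $\int\ell_+=\Delta+o(1)$ as $L\to\infty$.*

*Proof.* Write $\varphi_\theta(\frac12,\zeta)=(g(\zeta),Z(\zeta))$. By transversality, $\varphi_\theta$ is a $C^1$ diffeomorphism near $(\frac12,0)$. Its derivative sends the flow direction $(\frac12,0)$ to $(0,\mu\zeta_*)$. Invertibility then forces $Dg(0)\ne0$.

Suppose $\zeta$ is small and $g(\zeta)=\frac12e^{-T}$ with $T>0$. After time $\theta$, the orbit of $(\frac12,\zeta)$ stays in $\{\ell<0\}$ for time $T$ and arrives at $(\frac12,e^{\mu T}Z(\zeta))$.

Put $\tau_0=1$, $T_n=L\tau_n$ and $\zeta_0=0$. For unknowns $T_0,\dots,T_{n-1}$, define $\zeta_{k+1}=e^{\mu T_k}Z(\zeta_k)$. We solve

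$$g(\zeta_{k+1})-\tfrac12e^{-T_{k+1}}=0,\qquad0\le k<n. \tag{4}$$

On the region $|T_k-L\tau_k|\le\pi$, all $\zeta_k$ tend to zero uniformly. Moreover, $e^{-T_{k+1}}=O(e^{-L})=o(e^{-T_k/2})$. The left side of (4) is therefore

$$e^{-T_k/2}\big(C\cos(T_k+\psi)+o(1)\big)$$

uniformly, for constants $C>0$ and $\psi$.

Let $T_k$ range over an interval of length $\pi$ that contains $L\tau_k$ and has cosine values $1$ and $-1$ at its ends. The $k$-th expression in (4) then has opposite signs on the two $k$-th faces of the resulting box. By the Poincaré–Miranda theorem, the expressions have a common zero.

Take the orbit of $(\frac12,\zeta_1)$. Since each $\zeta_k$ tends to zero, its burst integrals tend to $\Delta$. ∎

To finish, let $f\in C^1[0,1]$ and $\beta>5\|f'\|_\infty$. Put $H(t)=f(t)-f(0)+\beta t$, so that $H'\in[\frac45\beta,\frac65\beta]$. Define $t_k=H^{-1}(kH(1)/n)$. After division by their minimum, the gaps $t_k-t_{k-1}$ lie in $[1,\frac32]$.

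Apply Lemma 5 to these normalized gaps, and let $\Omega$ be the total duration of the orbit. Set

$$I(t)=\frac{H(1)}{n\Delta}\int_0^{\Omega t}\ell_+,\qquad u(t)=f(0)+I(t)-\beta t .$$

As $L\to\infty$, the nondecreasing function $I$ tends to $kH(1)/n$ on $(t_{k-1},t_k)$, and $I(1)\to H(1)$. Hence

$$\limsup_{L\to\infty}\|u-f\|_\infty=\limsup_{L\to\infty}\|I-H\|_\infty\le H(1)/n .$$

Here $n$ is arbitrary. Choose $R$ larger than the size of the orbit. Along it, $\dot u$ and the time-rescaled right side of (3) are linear combinations of the five neurons

$$\ell_+,\qquad(\xi+R)_+,\qquad(y+R)_+,\qquad(z+R)_+,\qquad1 .$$

Only the first ever switches. Thus $u\in\mathcal T_{3,5}$, which proves (v) and completes the proof of Theorem 1. ∎
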